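\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ball}{\mathrm{ball}}
\newcommand{\pref}{\mathrm{pref}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof that LCL Games Have Symmetric Perfect Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an LCL game, finitely many selfish players are placed uniformly at random on the nodes of a
network. They build a locally checkable labeling in rounds, and their payoffs are discounted by
the time this takes. Collet, Fraigniaud and Penna showed that, when the labeling is greedily
constructible, the game has a symmetric trembling-hand perfect equilibrium. Their proof truncates
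the game, applies Selten's existence theorem, and transfers approximate perfect equilibria from the
finite games to the infinite one.

We give a direct proof that needs none of these steps. A weighted average of strategies, which goes
back to Kuhn, averages the payoffs and preserves a lower bound on the probabilities of the actions.
One application of Brouwer's theorem then gives an exact symmetric equilibrium of the infinite game
with uniform trembles, and a limit point of these equilibria is perfect. The argument also proves
the general lemma on extensive games from which the theorem was originally derived.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Context and Objective}

Many randomized algorithms for \emph{locally checkable labelings} (LCL)~\cite{NS95}, such as
coloring, let each node draw values until its neighborhood is correctly labeled. A node that
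prefers some outputs to others can cheat by biasing its draws. Collet, Fraigniaud and
Penna~\cite{CFP16} (see also~\cite{CFP18}) modeled this by \emph{LCL games}. For greedily
constructible labelings, they showed that there is one rule for drawing the values, common to all
nodes, that forms a trembling-hand perfect equilibrium.

LCL games have infinite horizon and imperfect information. The proof in~\cite{CFP16} deals with
this by extending the truncation method of Fudenberg and Levine~\cite{FL83}. It cuts the game
after finitely many rounds, and bounds the loss incurred when approximate equilibria are moved
between the truncated game and the full one. It then characterizes equilibria by limits of
truncations, and does the same again for perfect equilibria. Finally it applies Selten's existence
theorem~\cite{Sel75} to the truncations; a symmetric version of that theorem is needed for the
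limit to be symmetric. Our objective is to reach the same conclusion without this machinery.

\subsection{Our Results}

We give a new proof of the main theorem of~\cite{CFP16}. The game is defined in
Sections~\ref{sec:lcl} and~\ref{sec:formal}.

\begin{theorem}\label{thm:main}
Let $\cL$ be a greedily constructible LCL language. For any distribution over networks with at most
$n$ nodes, any preferences, and any discount factor $\delta\in(0,1)$, the LCL game of~$\cL$, with
the players placed uniformly at random, admits a symmetric trembling-hand perfect equilibrium.
\end{theorem}

We obtain it from the general lemma of that paper, which we also prove in full.

\begin{lemma}\label{lem:general}
Let $\Gamma$ be an extensive game of finite or infinite horizon, with finitely many players and
actions, bounded payoffs, and perfect recall. If $\Gamma$ is measurable, continuous, well-rounded
and symmetric, then it admits a symmetric trembling-hand perfect equilibrium.
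\end{lemma}

The idea is as follows. Force every action to have probability at least $\eps$, and suppose that
every common strategy admits a profitable deviation. By compactness, finitely many deviations
suffice. By Brouwer's theorem, some average of these deviations is such that each of its own
components is a profitable deviation from it. This is absurd, because the payoff of the average is
the average of the payoffs. So there is a symmetric equilibrium, and we let $\eps$ tend to~$0$.

The one point that needs care is the choice of the average, since payoffs are not affine in a
behavioral strategy. It is given by a single formula, Eq.~\eqref{eq:mix}. The lower bound $\eps$
survives this averaging, and it also keeps the denominators positive, which makes the average
continuous.

The whole proof of Lemma~\ref{lem:general} is in Sections~\ref{sec:core} and~\ref{sec:limit}. It
involves no truncated games, no approximate equilibria, and no earlier existence theorem for
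equilibria. Nor does it need a one-shot deviation principle, or a set-valued or
infinite-dimensional fixed point theorem. Besides basic topology and measure theory, we use only
\emph{Brouwer's theorem}: a continuous map from a finite-dimensional simplex to itself has a fixed
point.

\subsection{Additional Related Work}

The statements above are due to~\cite{CFP16}, and our tools are classical. Our contribution is to
combine these tools into a short proof. Solving perturbed games and passing to the limit is
Selten's plan for finite games~\cite{Sel75}, and seeking a fixed point among symmetric profiles is
due to Nash~\cite{Nas51}. Eq.~\eqref{eq:mix} is Kuhn's conversion of a mixed strategy into a
behavioral one~\cite{Kuh53}, and its weights are the realization plans of the sequence
form~\cite{vS96}. Farina and Gatti~\cite{FG17} use the fact that trembles are linear constraints on
realization plans to compute perfect equilibria of finite two-player games. The reduction to
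Brouwer's theorem by a finite cover, in Lemma~\ref{lem:fix}, is the argument of Nikaid\^o and
Isoda~\cite{NI55} for convex games.

Fixed point methods have been applied to other infinite games. Greinecker, Meier and
Podczeck~\cite{GMP26} obtain Nash and sequential equilibria for a class of extensive games with
continuous action spaces. They work with strategic measures, an analogue of realization plans, and
with the Kakutani--Fan--Glicksberg theorem. They also describe results of Fabbri and Moroni on
perfect equilibria of stochastic games with countably many actions. Flesch, Kops, Vermeulen and
Zseleva~\cite{FKVZ25} obtain perfect equilibria for a class of infinite games in strategic form, as
limits of equilibria of perturbed games.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{LCL Games}\label{sec:lcl}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

This section recalls the setting of~\cite{CFP16}.

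\subsection{LCL languages}

Fix a finite alphabet $Q$, a radius $t$, and a family $\cF$ of connected graphs of bounded degree.
We write $\ball(v)$ for the ball of radius $t$ centered at a node $v$. An \emph{LCL language} $\cL$
is given by a set of centered $Q$-labeled balls, called \emph{good}, such that each graph of $\cF$
has a labeling whose balls are all good.

A partial labeling is \emph{consistent} if each of its balls can be completed into a good ball. In
particular, the empty labeling is consistent. A \emph{step} gives tentative values to all unlabeled
nodes, and retains them at exactly those nodes whose ball is then good. The language is
\emph{greedily constructible} if, from every consistent labeling with an unlabeled node, some step
labels a new node, and all steps lead to consistent labelings.

\subsection{The generic algorithm and its payoffs}\label{sec:algo}

The algorithm runs in rounds $0,1,2,\dots$, and all nodes are initially \emph{active}. In each
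round, every active node $v$ picks an \emph{available} value. In round~$0$ all values are
available. Later, $a$ is available if some good labeling of $\ball(v)$ gives $a$ to $v$ and agrees
with the values of the inactive nodes. At the end of the round, every active node whose ball is
good becomes \emph{inactive}, and keeps its value forever.

Each round is a step. So, if $\cL$ is greedily constructible, the values of the inactive nodes
always form a consistent labeling. Hence an active node always has an available value, and a ball
whose nodes are all inactive is good. This is our only use of greedy constructibility.

Let $\pref$ map the good balls to $[0,M]$, and let $\delta\in(0,1)$. The \emph{payoff} of $v$ is
$\delta^{\tau}\,\pref(B)$, where $\tau$ is the last round in which a node of $\ball(v)$ picks a
value, and $B$ is $\ball(v)$ with its final labels. The payoff is $0$ if some node of $\ball(v)$
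stays active forever.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Existence of trembling-hand perfect equilibria}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We first recall the terms of Lemma~\ref{lem:general}, following~\cite{CFP16}, and then prove it.

\subsection{The Model}

An \emph{extensive game} has players $1,\dots,n$, a finite action set $A$, and a tree of
\emph{histories}. This tree is a nonempty set of finite or infinite words over $A$, closed under
prefixes, that contains every infinite word whose finite prefixes it contains. The maximal
histories are \emph{terminal}, and form a set~$Z$. Player $i$ has a bounded payoff function
$\pi_i:Z\to\mathbb{R}$. At each non-terminal history the \emph{mover} is either a player or chance,
and chance draws its action from a fixed distribution. The histories where player $i$ moves are
partitioned into \emph{information sets}. All histories of an information set $u$ offer the same
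set $A(u)$ of actions.

The game has \emph{perfect recall} if the following holds for all information sets $u,u'$ of one
player, possibly equal, and all actions $a$: if $a$ was played at $u'$ along some history of $u$,
then $a$ was played at $u'$ along every history of $u$.

The \emph{round} $r(x)$ of a non-terminal history $x$ is the number of its proper prefixes that
have the same mover as $x$. A finite terminal history has the round of its parent, and an infinite
one has round~$\infty$. The game is \emph{well-rounded} if $r$ never decreases along a history.

A (behavioral) \emph{strategy} $s$ of a player gives a distribution $s_u$ on $A(u)$ for each of her
information sets~$u$. Under a profile $b=(b_1,\dots,b_n)$ of strategies, a finite history $x$ is
reached with probability $\rho_b(x)$, the product of the probabilities of its moves. Let $Z_x$ be
the set of terminal histories extending $x$, and let $\Sigma$ be the $\sigma$-algebra generated by
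these sets. The law of the play is the probability measure $\mu_b$ on $\Sigma$ with
$\mu_b(Z_x)=\rho_b(x)$. The game is \emph{measurable} if each $\pi_i$ is $\Sigma$-measurable, and
we then set $\Pi_i(b)=\int\pi_i\,d\mu_b$.

The distance between two profiles is
\[
d(b,b')=\sup\; 2^{-r(x)}\,\bigl|\rho_c(x)-\rho_{c'}(x)\bigr| .
\]
Here $x$ ranges over the finite histories, and $(c,c')$ ranges over $(b,b')$ and the pairs obtained
from it by giving one player the same arbitrary strategy in both profiles. The game is
\emph{continuous} if $d(b^k,b)\to0$ implies $\Pi_i(b^k)\to\Pi_i(b)$ for all $i$.

\subsection{Symmetry and Perfect Equilibria}

\begin{definition}\label{def:sym}
A game is \emph{symmetric} if the following two conditions hold.
\begin{enumerate}
\item The information sets of each player are identified with a common set $T$, in a way that
respects the available actions. All players thus have the same set $S$ of strategies.
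\item For all $s',s\in S$, the expected payoff of a player who uses $s'$ while all the others use
$s$ does not depend on which player she is. We denote it by $F(s',s)=\Pi_1(s',s,\dots,s)$.
\end{enumerate}
A profile is \emph{symmetric} if it has the form $(s,\dots,s)$.
\end{definition}

The definition in~\cite{CFP16} includes condition~1, and requires that exchanging the strategies of
two players exchanges their payoffs. This implies condition~2, so all games that are symmetric in
that sense are covered.

A \emph{perturbation} $\eta$ consists of numbers $\eta_u(a)>0$, for all information sets $u$ and
all $a\in A(u)$, with $\sum_a\eta_u(a)<1$. The \emph{perturbed game} allows only the strategies
with $s_u(a)\ge\eta_u(a)$ for all $u$ and~$a$. An \emph{equilibrium} of it is a profile of allowed
strategies in which no player gains by switching to another allowed strategy.

\begin{definition}
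A profile $b$ is a \emph{trembling-hand perfect equilibrium} if there are perturbations $\eta^k$
tending to $0$ pointwise, and equilibria $b^k$ of the corresponding perturbed games, such that
$d(b^k,b)\to0$.
\end{definition}

\subsection{Equilibria of the Perturbed Games}\label{sec:core}

Let $\Gamma$ be as in Lemma~\ref{lem:general}. There are countably many finite histories, so $S$ is
a countable product of simplices. With the product topology, it is compact and metrizable. For
$0<\eps<1/|A|$, let
\[
S_\eps=\{s\in S : s_u(a)\ge\eps \text{ for all } u\in T \text{ and } a\in A(u)\}.
\]
This nonempty compact set consists of the strategies allowed by the constant perturbation~$\eps$.

\begin{lemma}\label{lem:top}
If $b^k\to b$ in $S^n$, then $d(b^k,b)\to0$. Consequently, $F$ is continuous on $S\times S$.
\end{lemma}

\begin{proof}
Fix $R$. As $\Gamma$ is well-rounded, no mover moves more than $R+1$ times in a history $x$ with
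$r(x)\le R$. So there are finitely many such $x$. For each of them, $|\rho_{b^k}(x)-\rho_b(x)|$ is
at most the sum of the absolute differences of corresponding factors, and this sum tends to~$0$.
Giving a player the same strategy in both profiles only removes terms from the sum. All other
histories contribute at most $2^{-R}$ to~$d$. Hence $\limsup_k d(b^k,b)\le2^{-R}$ for every $R$.
The second claim follows because $\Gamma$ is continuous.
\end{proof}

Let $\Lambda_m$ be the simplex of probability vectors $\lambda=(\lambda_1,\dots,\lambda_m)$.

\begin{lemma}\label{lem:mix}
For all $s^1,\dots,s^m\in S_\eps$, there is a continuous map $\lambda\mapsto s^\lambda$ from
$\Lambda_m$ to $S_\eps$ such that $F(s^\lambda,s)=\sum_k\lambda_kF(s^k,s)$ for all $s\in S$.
\end{lemma}

\begin{proof}
For a finite history $x$, let $w_k(x)>0$ be the product of the probabilities that $s^k$ gives to
the moves of player~$1$ in $x$. No history visits an information set twice: otherwise, by perfect
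recall, a shortest history of that set would have a proper prefix in the set. So, by perfect recall
again, $w_k(x)$ has the same factors for all $x$ in an information set $u$ of player~$1$. Call its
value $w_k(u)$, and set
\begin{equation}\label{eq:mix}
s^\lambda_u=\frac{\sum_k\lambda_k\,w_k(u)\,s^k_u}{\sum_k\lambda_k\,w_k(u)} .
\end{equation}
This is a convex combination of the $s^k_u$, so $s^\lambda\in S_\eps$. The denominator is positive,
so $s^\lambda$ is continuous in $\lambda$.

Define $w_\lambda$ from $s^\lambda$ as $w_k$ was defined from $s^k$. We claim that
$w_\lambda(x)=\sum_k\lambda_kw_k(x)$, by induction on the length of $x$. Both sides equal $1$ at
the empty history, and only moves of player~$1$ change them. If she plays $a$ at $x\in u$, then
$w_\lambda(x)$ is the denominator of~\eqref{eq:mix}, whence
\[
w_\lambda(xa)=w_\lambda(x)\,s^\lambda_u(a)=\sum_k\lambda_k\,w_k(u)\,s^k_u(a)
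=\sum_k\lambda_k\,w_k(xa).
\]
This proves the claim. Multiplying it by the probabilities of the remaining moves in $x$ shows that
the probability measures $\mu_{(s^\lambda,s,\dots,s)}$ and $\sum_k\lambda_k\,\mu_{(s^k,s,\dots,s)}$
agree on every $Z_x$. Any two of the sets $Z_x$ are nested or disjoint, so the measures agree on
$\Sigma$. Integrating $\pi_1$ gives the result.
\end{proof}

\begin{lemma}\label{lem:fix}
There is $s\in S_\eps$ such that $F(s',s)\le F(s,s)$ for all $s'\in S_\eps$.
\end{lemma}

\begin{proof}
Suppose not. Then the open sets $\{s : F(s',s)>F(s,s)\}$, for $s'\in S_\eps$, cover $S_\eps$. Choose
$s^1,\dots,s^m\in S_\eps$ that give a finite subcover, take $s^\lambda$ from Lemma~\ref{lem:mix},
and let
\[
g_k(\lambda)=\max\bigl\{0,\;F(s^k,s^\lambda)-F(s^\lambda,s^\lambda)\bigr\}.
\]
The $g_k$ are continuous, and their sum is positive because $s^\lambda$ lies in a set of the
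subcover. By Brouwer's theorem, some $\lambda\in\Lambda_m$ satisfies
$\lambda_k=g_k(\lambda)/\sum_jg_j(\lambda)$ for all $k$. Thus
$F(s^k,s^\lambda)>F(s^\lambda,s^\lambda)$ whenever $\lambda_k>0$. Lemma~\ref{lem:mix} now yields
the contradiction
\[
F(s^\lambda,s^\lambda)=\sum_k\lambda_kF(s^k,s^\lambda)>F(s^\lambda,s^\lambda). \qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:general}}\label{sec:limit}

Take $\eps_k\to0$ in $(0,1/|A|)$, and let $\sigma^k\in S_{\eps_k}$ be given by Lemma~\ref{lem:fix}.
By symmetry, $(\sigma^k,\dots,\sigma^k)$ is an equilibrium of the game with constant
perturbation~$\eps_k$. As $S$ is compact, we may assume that $\sigma^k$ converges to some
$\sigma\in S$. By Lemma~\ref{lem:top}, the profiles then converge for $d$. So
$(\sigma,\dots,\sigma)$ is a symmetric trembling-hand perfect equilibrium. \qed

\medskip

As expected, this profile is a Nash equilibrium of $\Gamma$. Indeed, each $s\in S$ is the limit of
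the strategies $s^k\in S_{\eps_k}$ defined by $s^k_u(a)=\eps_k+(1-\eps_k|A(u)|)\,s_u(a)$, and the
inequality $F(s^k,\sigma^k)\le F(\sigma^k,\sigma^k)$ passes to the limit.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Existence of robust algorithms for LCL games}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

It remains to write LCL games in extensive form and to check the hypotheses of
Lemma~\ref{lem:general}.

\subsection{Formal Definition of an LCL Game}\label{sec:formal}

Let $\cL$ be greedily constructible. Assume that the graphs of $\cF$ have at most $n$ nodes, so that
$\cF$ can be taken finite, and let $\mathbf D$ be a distribution on $\cF$. The \emph{LCL game}
$\Gamma(\cL,\mathbf D,\pref,\delta)$ has $n$ players, and proceeds as follows.

\begin{itemize}
\item Chance moves once, at the start. It draws a graph $G$ from $\mathbf D$, and a uniformly random
injection $\varphi$ from the nodes of $G$ to the players. Player $\varphi(v)$ controls node $v$.

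\item The algorithm of Section~\ref{sec:algo} is run on $G$. Within a round, the players of the
active nodes pick their values in increasing order of their names.

\item The \emph{view} of an active node $v$ in round $r$ is $\ball(v)$, centered at $v$ and taken up
to isomorphism, with two annotations on each node: the list of values it picked before round~$r$,
and a mark telling whether it is active. Two histories where a player moves lie in the same
information set when her node has the same view in both.

\item Each player receives the payoff of her node. A player without a node never moves, and
receives~$0$.
\end{itemize}

This makes explicit two conventions that are needed in~\cite{CFP16}. The marks ensure that an
information set determines the available actions, as it must in an extensive game. They can be
dropped whenever this holds without them. The uniform placement expresses that players do not know
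in advance which node they will control. We use it only to prove symmetry, so any other placement
that makes the game symmetric is covered as well.

\subsection{Properties of LCL Games}

\begin{fact}\label{fact:recall}
Every LCL game is well-rounded and has perfect recall.
\end{fact}

\begin{proof}
A player who moves in round $r$ of the algorithm has moved once in each earlier round. So $r(x)$ is
the current round of the algorithm (and is $0$ at the move of chance), which never decreases.
Moreover, her view in round $r$ determines her view in each round $r'<r$: mark as active the nodes
whose lists have more than $r'$ values, and keep only the first $r'$ values of each list. It also
contains her action in round $r'$. Hence her earlier information sets and actions are the same
along all histories of an information set.
\end{proof}

\begin{fact}\label{fact:sym}
Every LCL game is measurable and continuous.
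\end{fact}

\begin{proof}
Fix a player $i$ and an integer $R$. Let $\pi_i^R$ equal $\pi_i$ if she has a node and all nodes of
its ball are inactive by the end of round $R$, and let it equal $0$ otherwise. Then
$|\pi_i-\pi_i^R|\le M\delta^{R}$. Since $\pi_i^R$ depends only on the move of chance and on rounds
$0,\dots,R$, it is a finite sum $\sum_x\alpha_x\mathbf 1_{Z_x}$. So $\pi_i$ is measurable, as a
limit of measurable functions, and every profile $b$ satisfies
\[
\Bigl|\Pi_i(b)-\sum_x\alpha_x\,\rho_b(x)\Bigr|\le M\delta^{R}.
\]
If $d(b^k,b)\to0$, then $\rho_{b^k}(x)\to\rho_b(x)$ for each finite $x$. Therefore
$\limsup_k|\Pi_i(b^k)-\Pi_i(b)|\le2M\delta^{R}$, and $R$ is arbitrary.
\end{proof}

\begin{fact}\label{fact:last}
Every LCL game is symmetric.
\end{fact}

\begin{proof}
Any player can be placed on any node. So the information sets of each player correspond to the same
set $T$ of views, and a view determines the available actions.

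Now let player $i$ use $s'$ while the others use $s$. Views contain no values from the current
round, so the order of the moves within a round does not affect the law of the execution on $G$.
Subtract $i-1$ from all names, modulo~$n$. This preserves the law of $(G,\varphi)$ and the views of
the nodes, and it gives the node of player $i$, if there is one, to player~$1$. Hence the expected
payoff of player $i$ is $\Pi_1(s',s,\dots,s)$.
\end{proof}

These proofs also apply to the variant in which players see the names in their ball. It suffices to
record the name $j$ as $j-i \bmod n$ in the view of player $i$. This loses no information, and is
invariant under the shift used above.

\subsection{Proof of Theorem~\ref{thm:main}}

An LCL game has finitely many players and actions, and its payoffs lie in $[0,M]$.
Facts~\ref{fact:recall}--\ref{fact:last} give the remaining hypotheses of Lemma~\ref{lem:general},
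which provides the required equilibrium. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Theorem~\ref{thm:main} follows from compactness, one averaging formula, and Brouwer's theorem. Some
tool like the last one is to be expected. On the complete graph, with $t=1$ and all balls good, the
game ends after one round, and $\pref$ can be any nonnegative function of a player's action and of
the multiset of the other actions. The theorem therefore contains Nash's result~\cite{Nas51} that
such games have symmetric equilibria. Like the original proof, ours gives no bound on the number of
rounds taken at equilibrium, and no efficient way to compute an equilibrium. Both questions were
raised in~\cite{CFP16}.

\end{document}
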